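# Expected Improvement from Probability-of-Improvement Steps: About log\* K Passes Are Necessary and Sufficient

Claude

*Autonomous unpublished manuscript*

A laboratory that can test $K$ peptides wants a batch containing a short active one. Wang, Yang and Frazier score a batch by probability of improvement or by expected improvement, and show that greedy selection attains a factor $1-1/e$ for both. Their step for the first objective asks one classifier for the most likely positive, given that the earlier choices are negative. Their step for the second optimizes a weighted sum of up to $K$ classifiers. We determine how well expected improvement can be maximized when the search space is accessible only through the first kind of step, solved exactly under any cost cap. Costs and the joint distribution of labels are arbitrary. A *pass* is a sequence of at most $K$ such steps starting from the empty batch. With $R$ passes, the best possible ratio is $\Theta(1/\log^{(R)}K)$, even for randomized algorithms. With $\log^*K+O(\varepsilon^{-10})$ passes, a deterministic algorithm attains $1-1/e-\varepsilon$. No number of passes beats $1-(1-1/K)^K$.

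## 1. Introduction

In many optimal search problems the candidates are too numerous to list, and we reach them only by optimizing a statistical model. An approximation guarantee is then useful only if we can solve the optimization problem that each step poses. For example, Wang, Yang and Frazier (n.d.) search about $10^{27}$ peptides for a short enzyme substrate; see also Tallorin et al. (2018). They obtain a factor $1-1/e$ for two objectives from the theorem of Nemhauser et al. (1978). Only expected improvement distinguishes a much shorter peptide from a slightly shorter one, but its greedy step is harder, and their reported experiments use probability of improvement.

When labels are independent, greedy selection maximizes expected improvement exactly (Chade and Smith 2006). For correlated labels the problem contains maximum coverage, where improving on $1-1/e$ by a constant is NP-hard (Feige 1998). Hochbaum and Pathria (1998) and Chekuri and Kumar (2004) study coverage when sets are available only through an oracle for the largest uncovered weight. This is the closest earlier setting to ours, but their oracle optimizes the true marginal gain. Ours does not, because a positive label can also improve on another positive label of lower value. Gergatsouli and Tzamos (2023) apply the index of Weitzman (1979) to correlated boxes in a sequential cost-minimization problem.

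In this paper, we ask whether the harder step is needed. We allow arbitrary costs and label distributions, and restrict algorithms to exact probability-of-improvement steps arranged in passes, as defined in section 3. One pass loses a factor of order $\log K$, and each further pass replaces the loss by its logarithm. For every fixed ratio in $(0,1-1/e)$, the number of passes needed is $\log^*K\pm O(1)$. To our knowledge, neither this obstruction nor the reduction that preserves $1-1/e$ was known. The hard instances have widely separated values, and we do not claim that they arise from a Naive Bayes model.

## 2. Problem Formulation

We begin with the two greedy steps in the peptide problem, and then fix notation for the general problem.

### 2.1. Motivating application.

Each peptide $x$ has a known length $f(x)$ and an unknown label $y(x)\in\{0,1\}$. The shortest known active peptide has length $b$. Suppose that a partial batch $S$ has been chosen.

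For probability of improvement, Proposition 1 of Wang, Yang and Frazier reduces the greedy step to

$$\arg\max_{x:\,f(x)<b}\ \mathbb P\big(y(x)=1\mid y=0\text{ on }S\big).\tag{1}$$

For expected improvement, their Proposition 2 gives a weighted sum of $|S|+1$ conditional probabilities. A single Naive Bayes classifier with fixed parameters can be maximized position by position. A sum of classifiers does not separate in this way.

### 2.2. General problem statement.

Let $E$ be a finite set of exemplars whose binary labels have an arbitrary joint distribution. The *value* of $x$ is $v(x)=b-f(x)$. We discard exemplars with $v(x)\le0$ and let $V$ be the set of remaining values. For a budget $K\ge2$, put

$$\mathrm{EI}(S)=\mathbb E\Big[\max_{x\in S}v(x)y(x)\Big],\qquad \mathrm{OPT}=\max_{|S|\le K}\mathrm{EI}(S),$$

with $\mathrm{EI}(\emptyset)=0$. We assume $\mathrm{OPT}>0$.

Write $\rho_k=1-(1-1/k)^k$, so that $\rho_k>1-1/e$. We use $\log$ for the logarithm in base 2. The iterated logarithms of $K$ are

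$$\ell_0=K,\qquad \ell_{r+1}=\max\{1,\log\ell_r\}.$$

Thus $\ell_R=\log^{(R)}K$, and $\log^*K$ is the least $R$ with $\ell_R=1$.

## 3. Query model

For $S\subseteq E$ and $0<w\le\max V$, define

$$r_S(x)=\mathbb P\big(y(x)=1,\ y=0\text{ on }S\big),\qquad x_S(w)=\arg\max_{x:\,v(x)\ge w}r_S(x),\tag{2}$$

with ties broken by a fixed order on $E$. This is (1) under a tighter cost cap, since the factor $\mathbb P(y=0\text{ on }S)$ does not depend on $x$.

A *pass* starts with $S=\emptyset$ and has at most $K$ steps. In each step the algorithm receives $x_S(w)$ and $r_S(x_S(w))$ for every $w$. It then either ends the pass or adds to $S$ an exemplar returned in this or any earlier step of any pass.

An *$R$-pass algorithm* knows $K$ and $V$, makes at most $R$ passes one after another, and outputs at most $K$ returned exemplars. It has *ratio* $\alpha$ if the expected EI of its output is at least $\alpha\,\mathrm{OPT}$ on every instance. Passes are computations, and no label is observed during them.

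Our impossibility results allow randomization, unlimited computation, and free knowledge of the values and joint label distribution of all returned exemplars. Our algorithms are deterministic and use only the answers in (2).

The two kinds of step can differ in complexity.

PROPOSITION 1. *There is a family of models in which a maximizer in (2) can be found in polynomial time, but exactly maximizing $\mathrm{EI}(S\cup\{x\})$ for a given $S$ is NP-hard, even when $|S|=1$.*

*Proof of Proposition 1.* Subset Product asks whether some subset of the integers $a_1,\dots,a_d\ge2$ has product $\tau$. It is NP-complete (Garey and Johnson 1979). Put $P=\prod_ja_j$.

At position $j$, let letter 0 be inactive with probability $a_j^{-2}$ and letter 1 with probability $a_j^{-1}$, all independently. A string in $\{0,1\}^d$ is positive if it has an active letter, and its value is $1+\tau^2/P^2$. One further exemplar $x_0$ has value 1 and the same label as the all-zero string.

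Conditioning on negative labels preserves independence of the letters, so (2) separates over positions. For a string $x$, put $X=\prod_{j:x_j=0}a_j$. Then

$$\mathrm{EI}(\{x_0,x\})=1+\frac{\tau^2}{P^2}-\frac{X+\tau^2/X}{P^3}.$$

A maximizer has $X=\tau$ whenever this is possible. □

## 4. Optimization Algorithm

We treat a pair $(x,w)$ with $0<w\le v(x)$ as an exemplar with label $y(x)$ and value $w$. Lowering values cannot increase EI. Hence any $K$ pairs have EI at most OPT, and it suffices to find a good set of pairs.

A *pick* at value $w$ adds $(x_S(w),w)$ to the current pass. Its *gain* is $w\,r_S(x_S(w))$. Different picks are the first positive of their pass on disjoint events, so

$$\text{any set of picks from one pass has EI at least the sum of its gains.}\tag{3}$$

A *job* on a finite set $W\subset(0,\max V]$ is a consecutive sequence of picks $(x_1,w_1),\dots,(x_k,w_k)$ in one pass, with all $w_t\in W$. Let $T$ be the set picked earlier in that pass. Write $\mathbb E_T[X]=\mathbb E[X\mathbb 1_{y=0\text{ on }T}]$, and define $\mathrm{EI}_T$ using $\mathbb E_T$ in place of $\mathbb E$. Let $r_t(w)$ be the probability returned for $w$ at step $t$ of the job.

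We analyze a job by attaching numbers $h_1\ge\dots\ge h_k\ge0$ to its picks. Define the random *price* $p$ to be $h_t$ for the first $t$ with $y(x_t)=1$, and 0 if there is no such $t$. The total gain $A$ of the job satisfies

$$A=\mathbb E_T[p]+\sum_{t=1}^k(w_t-h_t)\,r_t(w_t).\tag{4}$$

For any set $O$ of pairs and any $\rho>0$, we also have

$$\rho\,\mathrm{EI}_T(O)\le\mathbb E_T[p]+\sum_{o\in O}\mathbb E_T\big[y(o)(\rho v(o)-p)^+\big],\tag{5}$$

because the corresponding inequality holds for every outcome.

The index used below is Weitzman's (1979) reservation value for a two-point prize. Kleinberg et al. (2016) connect that index with descending prices. Our integration against $1/(v-h)$ comes from the analysis of first-price auctions by Syrgkanis and Tardos (2013).

### 4.1. Lower bound with few passes

THEOREM 1. *For every $R\ge1$, there is a deterministic $R$-pass algorithm with ratio $1/(32\,\ell_R)$.*

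The algorithm uses the following *index rule*, with charges $0<\lambda_1\le\lambda_2\le\cdots$. At step $t$ of a job, compute

$$h_t=\max_{w\in W}\Big(w-\frac{\lambda_t}{r_t(w)}\Big),$$

where $\lambda_t/0=\infty$. If $h_t\le0$, *halt*. Otherwise pick at a maximizing $w$. The gain of this pick exceeds $\lambda_t$.

The proof rests on two lemmas. Lemma 1 bounds what the rule has missed when it halts. It has the form of the regularized guarantees of Harshaw et al. (2019), whose algorithms use true marginal gains. Lemma 2 shows that one pass improves an estimate of OPT exponentially.

LEMMA 1. *If the index rule halts after $k$ picks with total gain $A$, then every set $O$ of pairs with values in $W$ satisfies*

$$(1-1/e)\,\mathrm{EI}_T(O)\le A-\sum_{t=1}^k\lambda_t+\lambda_{k+1}|O|.$$

LEMMA 2. *Given numbers $L$ and $D\in[2,K]$ with $L\le\mathrm{OPT}\le DL$, one pass can obtain total gain at least $\mathrm{OPT}/(4\log(2D))$.*

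*Proof of Theorem 1.* The answers at the first step of the first pass reveal $L_0=\max_x\mathrm{EI}(\{x\})$. Subadditivity gives $L_0\le\mathrm{OPT}\le D_0L_0$ with $D_0=K$.

In pass $r+1$, apply Lemma 2 with $L_r$ and $D_r$. Let $L_{r+1}$ be the larger of $L_r$ and the gain obtained, and put $D_{r+1}=\min\{K,4\log(2D_r)\}$. Then $\mathrm{OPT}\le D_{r+1}L_{r+1}$, and by (3) we hold a batch with EI at least $L_{r+1}$.

If $D_r\le32\ell_r$, then $D_{r+1}\le24+4\log\ell_r\le32\ell_{r+1}$. The theorem follows by induction. □

*Proof of Lemma 1.* Since $r_t(w)$ is nonincreasing in $t$, so is $h_t$. Equation (4) gives $A=\mathbb E_T[p]+\sum_{t\le k}\lambda_t$.

Fix $o\in O$ with value $w$, and let $0<h<w$. Let $t\le k+1$ be the first index with $h_t\le h$. Then $p\le h$ exactly when $x_1,\dots,x_{t-1}$ are all negative. Since $w-\lambda_t/r_t(w)\le h$,

$$\mathbb E_T[y(o)\mathbb 1_{p\le h}]\le r_t(w)\le\frac{\lambda_{k+1}}{w-h}.$$

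Integrating over $0<h<(1-1/e)w$ gives $\mathbb E_T[y(o)((1-1/e)w-p)^+]\le\lambda_{k+1}$. Substitute this in (5). □

*Proof of Lemma 2.* Put $\gamma=\log(2D)/K$, which is at most 1. Run the index rule on $W=V$ with

$$\lambda_t=\frac{L}{4K}\,2^{\gamma(t-1)}$$

until it halts or makes $K$ picks. Let $k$ be the number of picks. Note that $\lambda_{K+1}=DL/(2K)\ge\mathrm{OPT}/(2K)$.

If $\lambda_{k+1}<\mathrm{OPT}/(2K)$, then $k<K$ and the rule halted. Lemma 1 gives $A\ge(1/2-1/e)\mathrm{OPT}\ge\mathrm{OPT}/8$, which suffices because $D\ge2$.

Otherwise, using $2^\gamma-1\le\gamma$,

$$A\ge\sum_{t\le k}\lambda_t=\frac{\lambda_{k+1}-\lambda_1}{2^\gamma-1}\ge\frac{\mathrm{OPT}}{4K\gamma}=\frac{\mathrm{OPT}}{4\log(2D)}.\qquad\square$$

### 4.2. Recovering the greedy guarantee

A number of further passes that does not depend on $K$ raises the ratio from a small constant to nearly $1-1/e$.

THEOREM 2. *Let $0<\varepsilon<1/2$.*

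*(i) There is a deterministic algorithm with $\log^*K+O(\varepsilon^{-10})$ passes and ratio $1-1/e-\varepsilon$.*

*(ii) If $|V|=n$, there is a deterministic algorithm with $O(1+\varepsilon^{-3}n\log n)$ passes and ratio $(1-\varepsilon)\rho_K$.*

*The implied constants are absolute.*

We again use two lemmas. Lemma 3 shows that one job attains $\rho_k$ if it knows how many optimal exemplars have each value, and it measures the cost of a wrong guess. Lemma 4 corrects the guess by multiplicative weights (see Arora et al. 2012).

LEMMA 3. *Let $k\ge2$ and let $\pi$ be a probability vector on $W$. There is a job with $k$ picks that computes its gain $A$ and a vector $U\in[0,\infty)^W$ with $k\langle\pi,U\rangle\le A$ and the following property. If $O$ is a set of pairs with values in $W$, and $\pi^*$ is a probability vector such that $O$ has at most $k\pi^*_w$ pairs of each value $w$, then*

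$$\rho_k\,\mathrm{EI}_T(O)\le A+k\langle\pi^*-\pi,U\rangle.$$

LEMMA 4. *Let $k\ge1$ and $|W|=n$. There is an adaptive sequence of $M=1+\lfloor\varepsilon^{-3}n\ln n\rfloor$ jobs, each with $k$ picks, with the following property. For every set $O$ of at most $k$ pairs with values in $W$, some job has gain at least $(1-\varepsilon)^3\rho_k\,\mathrm{EI}_T(O)$. Here $T$ is the set preceding that job, and it may vary arbitrarily from job to job.*

*Proof of Theorem 2.* Part (ii) follows from (3) and Lemma 4, with $W=V$, $k=K$, $T=\emptyset$ and accuracy $\varepsilon/3$.

For part (i), it suffices to obtain ratio $1-1/e-O(\varepsilon)$ when $q=1/\varepsilon$ is an integer at least 5. The first $\log^*K$ passes follow Theorem 1 and give a number $L$ with $L\le\mathrm{OPT}\le32L$. Put $\rho=1-1/e$ and $\delta=\varepsilon^{10}$.

*Step 1: separating the values.* We use the shifting technique of Hochbaum and Maass (1985). Take the grid $(1+\varepsilon)^{-i}\max V$, $i=0,1,\dots$, ending at its first point that is at most $\min V$. Cut it into segments of $\lceil\log_{1+\varepsilon}(1/\delta)\rceil$ consecutive points. Choose a residue modulo $q$ and delete the segments whose index has that residue. Call the remaining maximal stretches *blocks*.

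Each block has $O(q^2\log q)$ points, and values in different blocks differ by a factor at least $1/\delta$. If $S_B$ is a set of pairs with values in block $B$, summing a geometric series for each outcome gives

$$(1-\delta)\sum_B\mathrm{EI}(S_B)\le\mathrm{EI}\Big(\bigcup_BS_B\Big)\le\sum_B\mathrm{EI}(S_B).\tag{6}$$

Round the values of an optimal batch down to the grid, and drop the pairs in deleted segments. For each outcome, the best positive pair is dropped for only one residue. So for some residue the remaining set $O$ has $\mathrm{EI}(O)\ge(1-2\varepsilon)\mathrm{OPT}$. The algorithm tries all $q$ residues, and we analyze this one.

Let $O_B$ be the part of $O$ in block $B$, and put $k_B=|O_B|$ and $g_B=\mathrm{EI}(O_B)$. By (6),

$$(1-2\varepsilon)\mathrm{OPT}\le\sum_Bg_B\le2\,\mathrm{OPT}.\tag{7}$$

*Step 2: capping the budget of each block.* A *sweep* at charge $\lambda$ starts a new pass, visits the blocks in decreasing order of value, and runs the index rule with constant charge $\lambda$ on each. If the rule halts, the next block continues in the same pass. If the pass reaches $K$ picks, it is *full*, the current block is *cut off*, and the next block starts a new pass. Once $q$ passes are full, we abandon the sweep and call it *saturated*.

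Run a sweep at each charge $i\varepsilon L/K$, $i=1,\dots,32q$. The last sweep is not saturated, since a full pass would have gain above $32L\ge\mathrm{OPT}$. Let $\lambda$ be the least charge whose sweep is not saturated, and put $\lambda'=\lambda-\varepsilon L/K$. Either $\lambda'=0$ or its sweep is saturated.

The sweep at $\lambda$ visits every block and uses at most $q$ passes. Put $c_B=K$ if it cuts off $B$, and otherwise let $c_B$ be its number of picks in $B$. Then

$$c_B\le K,\qquad\sum_Bc_B\le2qK.\tag{8}$$

*Step 3: trying budgets below the caps.* For each $i=1,\dots,q^2$ and each block with $c_B>0$, apply Lemma 4 with $W=B$ and $k=\lceil ic_B/q^2\rceil$. Here $M=O(q^5\log^2q)$.

Group the jobs that have the same $i$ and the same position in their sequences. Run each group in decreasing order of block value, starting a new pass at the beginning and whenever the next job does not fit. Two consecutive passes of a group hold more than $K$ picks, so by (8) a group needs at most $4q+1$ passes.

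Steps 2 and 3 therefore use $Q=O(q^8\log^2q)$ passes for each residue, and $O(q^{10})$ passes in all.

*Step 4: interference between blocks.* For a job in block $B$ preceded by $T$,

$$0\le g_B-\mathrm{EI}_T(O_B)\le(\max B)\,\mathbb P(T\text{ contains a positive}).$$

Let $\Delta_B$ be the sum of these losses over all jobs in $B$. If the first positive pick of a pass has value $w$, the maxima of the later blocks sum to at most $w(\delta+\delta^2+\cdots)\le2\delta w$. The expected value of the first positive pick is at most OPT. So the losses in one pass total at most $2\delta\,\mathrm{OPT}$, and

$$\sum_B\Delta_B\le2\delta Q\,\mathrm{OPT}=O(\varepsilon)\,\mathrm{OPT}.\tag{9}$$

*Step 5: assembling the batch.* Call a set of recorded picks *admissible* if its picks in each block come from a single job. By (3) and (6), its EI is at least $1-\delta$ times its total gain. The algorithm outputs an admissible set of at most $K$ picks with the largest total gain, over all residues. Dynamic programming over the blocks and the number of picks finds this set. It remains to exhibit a good admissible set.

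If $\lambda'>0$, the $q$ full passes of its sweep make their picks in disjoint families of blocks. By (7), one such family $F$ has $\sum_{B\in F}g_B\le2\varepsilon\,\mathrm{OPT}$. Set aside the $K$ picks of that pass as *spares*. Each has gain at least $\lambda'$. If $\lambda'=0$, put $F=\emptyset$ and use no spares.

For each $B\notin F$ with $k_B\ge1$, choose picks as follows.

(a) Suppose $k_B\le c_B$. Take the least $i$ with $\lceil ic_B/q^2\rceil\ge k_B$. Then $(i-1)c_B/q^2\le k_B-1$, so this budget is at most $k_B+c_B/q^2$. By Lemma 4, some job with this budget has gain at least $(1-\varepsilon)^3\rho g_B-\Delta_B$. Take its picks.

(b) Suppose $k_B>c_B$. Then $B$ was not cut off in the sweep at $\lambda$. By Lemma 1, its $c_B$ picks in that sweep have gain at least $\rho g_B-\Delta_B-\lambda(k_B-c_B)$. Take them, together with $k_B-c_B$ unused spares if $\lambda'>0$.

At most $\sum_Bk_B\le K$ spares are needed, and they lie in blocks that supply no other picks. So the resulting set is admissible. By (8), it has at most $(1+2\varepsilon)K$ picks. By (7) and (9), its total gain is at least

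$$(1-\varepsilon)^3\rho\,(1-4\varepsilon)\mathrm{OPT}-\sum_B\Delta_B-K(\lambda-\lambda')\ge(\rho-O(\varepsilon))\,\mathrm{OPT}.$$

Keeping only the $K$ largest gains loses at most a factor $1+2\varepsilon$. □

*Proof of Lemma 3.* Write $\rho=\rho_k<1$. We fix the prices before the job starts. Put $h_0=\max W$ and

$$z_t(w)=\max\{w-h_t,\ (1-\rho)w\},\qquad a_t(w)=1-\frac{z_{t-1}(w)}{z_t(w)}.$$

For $t=1,\dots,k$, let $h_t$ be the least number in $[0,h_{t-1}]$ for which

$$\sum_w\pi_w\,a_t(w)\le1/k.\tag{10}$$

It exists because the left side is continuous in $h_t$ and vanishes at $h_t=h_{t-1}$.

We claim that $h_k=0$. Otherwise (10) is an equality for every $t$, so $\sum_w\pi_w\sum_ta_t(w)=1$. But $h_k>0$ also gives $z_k(w)<w$, and hence

$$\prod_{t=1}^k(1-a_t(w))=\frac{(1-\rho)w}{z_k(w)}>(1-1/k)^k.$$

The inequality of arithmetic and geometric means then gives $\sum_ta_t(w)<1$ for every $w$, a contradiction.

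At step $t$, pick at a value attaining

$$u_t=\max_{w\in W}\,(w-h_t)\,r_t(w)\ge0,$$

and define $U_w=\sum_ta_t(w)u_t$. By (10) and (4),

$$k\langle\pi,U\rangle\le\sum_tu_t=A-\mathbb E_T[p]\le A.\tag{11}$$

Let $o\in O$ have value $w$. Let $\tau$ be the first $t$ with $y(x_t)=1$, or $k$ if there is none. Since $h_k=0$, we have $h_\tau=p$. Whenever $a_t(w)>0$, we have $z_t(w)=w-h_t$. Therefore

$$\begin{aligned}
U_w&\ge\sum_t\big(z_t(w)-z_{t-1}(w)\big)\,r_t(w)\\
&\ge\sum_t\big(z_t(w)-z_{t-1}(w)\big)\,\mathbb E_T[y(o)\mathbb 1_{\tau\ge t}]\\
&=\mathbb E_T\big[y(o)(z_\tau(w)-z_0(w))\big]=\mathbb E_T\big[y(o)(\rho w-p)^+\big].
\end{aligned}$$

Now (5) gives $\rho\,\mathrm{EI}_T(O)\le\mathbb E_T[p]+k\langle\pi^*,U\rangle$, and (11) completes the proof. □

*Proof of Lemma 4.* For $k=1$, it suffices to maximize $w\,r_1(w)$. Let $k\ge2$.

Keep a weight for each $w\in W$, initially 1, and let $\sigma$ be the normalized weight vector. Run Lemma 3 with $\pi_w=(1-\varepsilon)\sigma_w+\varepsilon/n$. Put $\xi=kU/A$. If $A=0$, then $U=0$ and we put $\xi=0$. Since $\langle\pi,\xi\rangle\le1$, we have $0\le\xi_w\le n/\varepsilon$. Multiply the weight of $w$ by $1+\eta\xi_w$, where $\eta=\varepsilon^2/n$, and repeat.

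For $0\le u\le\varepsilon$, we have $(1-\varepsilon)u\le\ln(1+u)\le u$. Comparing the final weight of $w$ with the final total weight gives

$$(1-\varepsilon)\eta\sum_{s=1}^M\xi^s_w\le\ln n+\eta\sum_{s=1}^M\langle\sigma^s,\xi^s\rangle.$$

Choose $\pi^*$ for $O$ as in Lemma 3, and average this inequality with respect to $\pi^*$. Since $\ln n\le\varepsilon\eta M$, some job satisfies

$$(1-\varepsilon)\langle\pi^*,\xi\rangle\le\varepsilon+\langle\sigma,\xi\rangle\le\varepsilon+\frac{\langle\pi,\xi\rangle}{1-\varepsilon}.$$

For this job, Lemma 3 and $\langle\pi,\xi\rangle\le1$ give

$$\rho_k\,\mathrm{EI}_T(O)\le A\big(1+\langle\pi^*-\pi,\xi\rangle\big)\le A\Big(\frac{\varepsilon}{1-\varepsilon}+\frac1{(1-\varepsilon)^2}\Big)\le\frac{A}{(1-\varepsilon)^3}.\qquad\square$$

Algorithm 1 collects the steps of part (i).

**Algorithm 1** *(Expected improvement from steps of type (2))*

1. Estimate OPT within a factor 32, using $\log^*K$ passes of the index rule.
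2. For each residue modulo $q$:
   - form the blocks, and compute the caps $c_B$ by sweeps;
   - run Lemma 4 in each block at the budgets $\lceil ic_B/q^2\rceil$;
   - find the admissible set of at most $K$ picks with the largest gain.
3. Return the set with the largest gain among these $q$ sets.

## 5. Limits on Performance

### 5.1. Few passes

We now show that Theorem 1 is optimal up to an absolute constant, simultaneously for all $K$ and $R$.

THEOREM 3. *For $K\ge2$ and $R\ge1$, no randomized $R$-pass algorithm has ratio greater than $176/\ell_R$. This holds even on instances with at most $\log K$ distinct values.*

In particular, ratio $\alpha$ requires at least $\log^*K-\log^*(176/\alpha)$ passes.

The proof is a round-elimination argument in the sense of Miltersen et al. (1998). Iterated logarithms also govern the round complexity of finding a most biased coin (Agarwal et al. 2017), where the obstacle is sampling noise. Here the answers are exact, and the obstacle is that a likely exemplar hides all the more valuable ones for the rest of the pass. For one pass, this resembles the online booking problem of Ball and Queyranne (2009).

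**The instances.** We may assume $\ell_R>176$. Let $m$ be the largest power of two with $8m\le\ell_R$, and set

$$m_{R-1}=m,\qquad m_{r-1}=16^{m_r}\quad(1\le r\le R-1).$$

Since $8\cdot16^u\le2^{8u}$ for $u\ge1$, downward induction gives $8m_r\le\ell_{r+1}$. In particular, $8m_0\le\log K$.

For each *scale* $j=1,\dots,m_0$, take events $C_{j,1},\dots,C_{j,K}$ of probability $\mu_j=(K+1)^{j-m_0-1}$. All these events are disjoint, which is possible because their probabilities sum to $1-\mu_1$. Let $Z_j$ be the union of all the events at scales below $j$. Then $\mathbb P(Z_j)=\mu_j-\mu_1$.

Exemplar $x_{j,i}$ is positive exactly on $Z_j\cup C_{j,i}$. Its value is $2^j/\mu_j$, which decreases with $j$. A vector $N\in\{1,\dots,K\}^{m_0}$ defines the instance

$$E=\{x_{j,i}:i\le N_j\},$$

with ties broken in lexicographic order. We have

$$\mathrm{EI}(\{x_{j,i}\})\le2^{j+1},\qquad\mathrm{OPT}\ge K2^j\ \text{ whenever }N_j=K.\tag{12}$$

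**The distribution.** Let $I_0=\{1,\dots,m_0\}$. For $r=1,\dots,R-1$, divide $I_{r-1}$ into consecutive intervals of length $m_r$, and choose one of them uniformly as $I_r$. Finally choose $J$ uniformly from $I_{R-1}$. Put

$$n_r=\lceil K4^{-m_r}\rceil\le2K4^{-m_r},$$

so that $1\le n_0\le\dots\le n_{R-1}\le K$. Set $N_j=K$ for $j\le J$. For $j>J$, set $N_j=n_r$, where $r$ is the largest index with $j\in I_r$.

Thus $N_j\ge n_r$ throughout $I_r$, and $I_r$ determines $N$ outside $I_r$. Let $N^{(r)}$ be the instance that equals $K$ on $I_r$ and agrees with $N$ elsewhere. It depends only on $I_r$.

Lemma 5 describes what one pass can learn, and Lemma 6 shows that $r$ passes are unlikely to learn anything inside $I_r$.

LEMMA 5. *On these instances, each step reveals at most the answer to one question of the form "is $N_j\ge i$?". Within a pass, the scales $j$ of the questions are nondecreasing. If the pass adds $d_j$ exemplars of scale $j$, then its questions at scale $j$ have $i\le d_j+1$. An exemplar $x_{j,i}$ with $i>1$ is returned only when the corresponding question is answered yes.*

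LEMMA 6. *Fix a deterministic algorithm. For $0\le r\le R-1$, let $G_r$ be the event that its first $r$ passes ask no question with $j\in I_r$ and $i>n_r$. Then $I_r$ determines whether $G_r$ occurs. On $G_r$, the first $r$ passes on $N$ and on $N^{(r)}$ coincide. Moreover, $\mathbb P(G_{R-1})\ge1-2^{1-m}$.*

*Proof of Theorem 3.* By averaging over the random choices of the algorithm, it suffices to bound the expectation of $\mathrm{EI}(\text{output})/\mathrm{OPT}$ for a deterministic algorithm on the random instance $N$.

Condition on an interval $I_{R-1}=\{a+1,\dots,a+m\}$ for which $G_{R-1}$ occurs. By Lemma 6, $J$ is still uniform on this interval. Let $d_j$ be the number of exemplars of scale $j$ added in pass $R$ on $N^{(R-1)}$. These numbers do not depend on $J$, and $\sum_jd_j\le K$.

The instances $N$ and $N^{(R-1)}$ agree at all scales up to $J$. Since questions come in nondecreasing order of scale, pass $R$ asks the same questions at those scales on both instances. So for $a<j\le J$, at most $n_{R-1}+d_j$ exemplars of scale $j$ are ever returned. For $j>J$, only $N_j$ exemplars exist. At scales up to $a$, the output has at most $K$ exemplars. Subadditivity and (12) give

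$$\frac{\mathrm{EI}(\text{output})}{\mathrm{OPT}}\le2\bigg(2^{a-J}+\sum_{a<j\le J}\frac{d_j}{K}2^{j-J}+\sum_{r=0}^{R-1}\frac{n_r}{K}\sum_{j\in I_r}2^{j-J}\bigg).$$

Averaged over $J$, the first two terms in parentheses are at most $1/m$ and $2/m$. Since $J\in I_r$, we have $\sum_{j\in I_r}2^{j-J}\le2^{m_r}$. The third term is therefore at most $2\sum_r2^{-m_r}\le2^{2-m}$.

When $G_{R-1}$ fails, the ratio is at most 1. Since $m>\ell_R/16$, the expected ratio is at most

$$\frac6m+2^{3-m}+2^{1-m}\le\frac{11}m<\frac{176}{\ell_R}.\qquad\square$$

*Proof of Lemma 5.* Let $s$ be the largest scale in the current set $S$, with $s=0$ if $S$ is empty. Take $w=2^j/\mu_j$ in (2), so that the maximum runs over scales at most $j$.

- If $j>s$, all exemplars of scale $j$ have the same $r_S$. It exceeds that of every exemplar of smaller scale, since those are positive only inside $Z_j$. The answer is $x_{j,1}$.
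- If $j<s$, every eligible exemplar is positive only inside $Z_s$, where a member of $S$ is positive. The answer is $x_{1,1}$, with $r_S=0$.
- If $j=s$, let $i$ be the least index with $x_{s,i}\notin S$. We have $i\le K$ because $|S|<K$. If $N_s\ge i$, the answer is $x_{s,i}$, with $r_S=\mu_s$. Otherwise it is $x_{1,1}$, with $r_S=0$.

The values and joint label distribution of any named exemplars do not depend on $N$. So the step reveals only whether $N_s\ge i$. This question requires $x_{s,1},\dots,x_{s,i-1}\in S$, and $s$ cannot decrease during a pass. □

*Proof of Lemma 6.* The instances $N$ and $N^{(r)}$ answer every question alike, except possibly those with $j\in I_r$ and $i>n_r$. The two executions therefore coincide until such a question is first asked. This proves the first two claims.

The event $G_0$ always occurs. Let $r\le R-2$, and condition on an interval $I_r$ for which $G_r$ occurs. Let $d_j$ count the exemplars of scale $j$ added in pass $r+1$ on $N^{(r)}$. Suppose that

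$$\sum_{j\in I_{r+1}}d_j<n_{r+1}.\tag{13}$$

Then the questions of that pass at scales in $I_{r+1}$ have $i\le n_{r+1}$, so $N$ also answers them yes. At smaller scales both instances equal $K$. By the order of the questions, pass $r+1$ on $N$ asks exactly the same questions at all scales up to $\max I_{r+1}$. Together with $G_r$ and $n_r\le n_{r+1}$, this gives $G_{r+1}$.

There are $16^{m_{r+1}}/m_{r+1}$ equally likely choices of $I_{r+1}$. At most $K/n_{r+1}\le4^{m_{r+1}}$ of them violate (13). The conditional probability of failure is thus at most $m_{r+1}4^{-m_{r+1}}\le2^{-m_{r+1}}$. The $m_r$ are distinct integers at least $m$, so these probabilities sum to at most $2^{1-m}$. □

### 5.2. Any number of passes

The constants in Theorem 2 cannot be raised. This follows from a probabilistic form of the classical tight example for greedy coverage (see Hochbaum and Pathria 1998).

PROPOSITION 2. *For every $R$, no randomized $R$-pass algorithm has ratio greater than $\rho_K$, even if all values equal 1.*

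*Proof of Proposition 2.* Take $K$ exemplars of which exactly one, chosen uniformly, is positive. Then $\mathrm{OPT}=1$. Add $K$ decoys, each positive with probability $\beta\in(1/K,1)$ independently of all other labels.

Whenever $S$ consists of fewer than $K$ decoys, (2) returns another decoy. So only decoys are ever returned, and the output has EI at most $1-(1-\beta)^K$. Let $\beta$ decrease to $1/K$. □

## 6. Conclusion

We determined what is lost when the expected-improvement step of Wang, Yang and Frazier is replaced by their probability-of-improvement step. For arbitrary values and label distributions, the best ratio with $R$ passes of exact steps lies between $1/(32\ell_R)$ and $176/\ell_R$. Every fixed ratio in $(0,1-1/e)$ takes $\log^*K\pm O(1)$ passes, and no larger constant than $1-1/e$ is attainable for all $K$.

When only a bounded number of lengths occur, Theorem 2(ii) recovers the greedy guarantee, up to $\varepsilon$, in a number of passes independent of $K$. Like the original guarantee, our results concern exact steps, and they do not cover the sampling heuristics used to approximate those steps. We have not optimized the exponent of $1/\varepsilon$.

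## References

Agarwal, A., Agarwal, S., Assadi, S., and Khanna, S. (2017). Learning with limited rounds of adaptivity: Coin tossing, multi-armed bandits, and ranking from pairwise comparisons. *Conference on Learning Theory*.

Arora, S., Hazan, E., and Kale, S. (2012). The multiplicative weights update method: A meta-algorithm and applications. *Theory of Computing*, 8:121–164.

Ball, M. O. and Queyranne, M. (2009). Toward robust revenue management: Competitive analysis of online booking. *Operations Research*, 57(4):950–963.

Chade, H. and Smith, L. (2006). Simultaneous search. *Econometrica*, 74(5):1293–1307.

Chekuri, C. and Kumar, A. (2004). Maximum coverage problem with group budget constraints and applications. *APPROX-RANDOM*.

Feige, U. (1998). A threshold of ln n for approximating set cover. *Journal of the ACM*, 45(4):634–652.

Garey, M. R. and Johnson, D. S. (1979). *Computers and Intractability*. W. H. Freeman.

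Gergatsouli, E. and Tzamos, C. (2023). Weitzman's rule for Pandora's box with correlations. arXiv:2301.13534.

Harshaw, C., Feldman, M., Ward, J., and Karbasi, A. (2019). Submodular maximization beyond non-negativity: Guarantees, fast algorithms, and applications. *International Conference on Machine Learning*.

Hochbaum, D. S. and Maass, W. (1985). Approximation schemes for covering and packing problems in image processing and VLSI. *Journal of the ACM*, 32(1):130–136.

Hochbaum, D. S. and Pathria, A. (1998). Analysis of the greedy approach in problems of maximum k-coverage. *Naval Research Logistics*, 45(6):615–627.

Kleinberg, R., Waggoner, B., and Weyl, E. G. (2016). Descending price optimally coordinates search. arXiv:1603.07682.

Miltersen, P. B., Nisan, N., Safra, S., and Wigderson, A. (1998). On data structures and asymmetric communication complexity. *Journal of Computer and System Sciences*, 57(1):37–49.

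Nemhauser, G. L., Wolsey, L. A., and Fisher, M. L. (1978). An analysis of approximations for maximizing submodular set functions—I. *Mathematical Programming*, 14:265–294.

Syrgkanis, V. and Tardos, É. (2013). Composable and efficient mechanisms. *ACM Symposium on Theory of Computing*.

Tallorin, L., Wang, J., Kim, W. E., et al. (2018). Discovering de novo peptide substrates for enzymes using machine learning. *Nature Communications*, 9:5253.

Wang, J., Yang, P., and Frazier, P. I. (n.d.). Bayesian active learning for finding maximally-valued exemplars. Manuscript, Cornell University.

Weitzman, M. L. (1979). Optimal search for the best alternative. *Econometrica*, 47(3):641–654.
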